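\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Doubly Exponential Convergence of a Multi-Scale Dual Augmented Lagrangian Algorithm for Sparsity Regularized Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under quadratic growth, the dual augmented Lagrangian (DAL) algorithm with a doubling proximity parameter reaches accuracy $\epsilon$ in $O(\sqrt{\log(1/\epsilon)})$ outer iterations. This global and non-asymptotic bound of Tomioka, Suzuki and Sugiyama does not count the inner minimizations. We add a safeguarded Newton step to DAL and obtain a global and non-asymptotic bound of order $\log\log(1/\epsilon)$ on all the work. Let $\kappa$ be the condition number, and let $k$ bound the number of non-zero coefficients, groups or singular values of a solution. For $\ell_1$, group lasso, trace norm and elastic-net regularization, the method uses $O(\log^2\kappa+(k+1)\log\log(1/\epsilon))$ Newton systems and $O(\log\kappa+k)$ ordinary DAL iterations. The cost of the latter is bounded independently of $\epsilon$. The bounds need neither uniqueness nor strict complementarity, and they do not involve the size of the smallest non-zero coefficient. We extend them to every semialgebraic convex regularizer by showing that its proximity operator is accurately linearizable outside a bounded number of scales.
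\end{abstract}

\noindent\textbf{Keywords:} dual augmented Lagrangian, semismooth Newton method, non-asymptotic convergence, sparse estimation, semialgebraic functions

\section{Introduction}

Many estimators in machine learning minimize a smooth loss plus a convex penalty that makes the solution sparse or of low rank. \citet{TSS11} proved that the dual augmented Lagrangian (DAL) algorithm solves such problems super-linearly, with a guarantee that holds from the first iteration. If the objective grows quadratically with constant $\sigma$, their main theorem multiplies the distance to the solution set by at most $(1+2\sigma\eta_t)^{-1/2}$ in iteration $t$, where $\eta_t$ is the proximity parameter. Doubling $\eta_t$ gives accuracy $\epsilon$ after $O(\sqrt{\log(1/\epsilon)})$ iterations.

Three obstacles stand between this result and a guarantee of the same kind for the total work.

The first is the inner minimization. The outer rate can be made as fast as we like by increasing $\eta_t$ more quickly, but the inner problems then become ill-conditioned. The general bounds on their cost add up to order $\log(1/\epsilon)$ or more.

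The second is the presence of small coefficients. Newton methods for non-smooth problems converge super-linearly near a solution. However, the neighbourhood in which this is proved shrinks with the \emph{margins} of the solution, such as its smallest non-zero coefficient or its slack in strict complementarity. A margin of size $\mu$ typically adds a term of order $\log(1/\mu)$ to the complexity. Margins can be arbitrarily small even in a perfectly conditioned problem, so the worst case of such a bound is again of order $\log(1/\epsilon)$.

The third is degeneracy. With more parameters than observations, the solution need not be unique and the Newton matrices can be singular.

In this paper we overcome all three obstacles. We show that, seen from a fixed solution, a suitable Newton step can fail only at a bounded number of length scales. For the $\ell_1$, group lasso, trace norm and elastic-net regularizers, this number is the sparsity or rank $k$ of the solution. The locations of the scales depend on the data, but only their number matters. We use ordinary DAL iterations to cross the scales and single Newton steps to move between them. The resulting method needs
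\[
O\bigl(\log^2\kappa+(k+1)\log\log(1/\epsilon)\bigr)\ \text{Newton systems}
\quad\text{and}\quad
O(\log\kappa+k)\ \text{DAL iterations},
\]
where $\kappa$ is a condition number and the constants are absolute. It does not need to know $\sigma$, $k$ or the scales. To our knowledge, no earlier bound for these problems counts all the work, is free of margins, and is both doubly logarithmic in $1/\epsilon$ and polynomial in the dimension. We also prove a margin-free doubly logarithmic bound for every semialgebraic regularizer.

The result concerns a modified algorithm, and DAL itself does not satisfy it. It also assumes that the loss has a Lipschitz continuous Hessian. All the losses and regularizers tabulated by \citet{TSS11} are covered.

Section~\ref{sec:problem} states the problem and recalls DAL. Section~\ref{sec:view} presents the multi-scale algorithm, and Section~\ref{sec:instances} gives its Newton step for specific regularizers. Section~\ref{sec:analysis} contains the main theorem. We compare with earlier work in Section~\ref{sec:previous} and conclude in Section~\ref{sec:conclusion}. The longer proofs are in the appendix.

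\section{Sparse estimation problem and DAL algorithm}
\label{sec:problem}

We first fix the problem and the assumptions, and then recall the known analysis of DAL. Logarithms are to base two. Vector norms are Euclidean, and linear maps carry the operator norm.

\subsection{Objective}

Let $A\in\RR^{m\times n}$ be a non-zero design matrix. We minimize
\[
f(w)=f_\ell(Aw)+\phi_\lambda(w),\qquad w\in\RR^n .
\]
The loss $f_\ell:\RR^m\to\RR$ is strictly convex. The regularizer is $\phi_\lambda=\lambda\phi_1$, where $\lambda>0$ and $\phi_1$ is closed, proper and convex. The set $W^*$ of minimizers is assumed non-empty, and we write
\[
F(w)=f(w)-\min f,\qquad d(w)=\min_{w^*\in W^*}\|w-w^*\| .
\]
The starting point $w_0\notin W^*$ has $f(w_0)<\infty$. We keep the labels of \citet{TSS11} for the following assumptions.
\begin{description}
\item[(A1)] There is $\sigma>0$ such that $F(w)\ge\sigma d(w)^2$ whenever $f(w)\le f(w_0)$.
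\item[(A2)] The gradient $\nabla f_\ell$ is $(1/\gamma)$-Lipschitz.
\item[(A3)] The proximity operator $\prox_{a\phi_1}(q)=\arg\min_x\{a\phi_1(x)+\frac12\|x-q\|^2\}$ is available exactly for every $a>0$.
\end{description}

\subsection{DAL algorithm}

A DAL iteration with parameter $\eta_t>0$ maps $w^t$ to
\[
w^{t+1}=\prox_{\eta_t\phi_\lambda}(w^t+\eta_tA^\top\alpha^t).
\]
Here $\alpha^t\in\RR^m$ approximately minimizes the augmented Lagrangian $\varphi_t$, a convex function with gradient
\[
\nabla\varphi_t(\alpha)=-\nabla f_\ell^*(-\alpha)+A\prox_{\eta_t\phi_\lambda}(w^t+\eta_tA^\top\alpha),
\]
where $f_\ell^*$ is the convex conjugate of the loss. The inner minimization is stopped by the following rule.
\begin{description}
\item[(A4)] $\|\nabla\varphi_t(\alpha^t)\|\le\sqrt{\gamma/\eta_t}\,\|w^{t+1}-w^t\|$.
\end{description}

\begin{lemma}[{\citealp[Lemma 4 and Theorem 5]{TSS11}}]
\label{lem:dal}
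Under \textup{(A2)--(A4)}, every $u\in\RR^n$ satisfies
\[
2\eta_t\bigl(f(w^{t+1})-f(u)\bigr)\le\|w^t-u\|^2-\|w^{t+1}-u\|^2 .
\]
In particular, a DAL iteration increases neither $f$ nor the distance to any fixed minimizer. If also \textup{(A1)} holds and $f(w^t)\le f(w_0)$, then $d(w^{t+1})\le d(w^t)/\sqrt{1+2\sigma\eta_t}$.
\end{lemma}

The resulting iteration counts have the right order. For $f(w)=\frac12(w-2)^2+|w|$ and $w^0=0$, exact DAL gives $|w^{t+1}-1|=|w^t-1|/(1+\eta_t)$. It therefore needs $\Omega(\sqrt{\log(1/\epsilon)})$ iterations if $\eta_t=2^t$, and $\Omega(\log(1/\epsilon))$ iterations if $\eta_t$ is constant. To do better with these parameters, we have to change the algorithm.

\section{Multi-scale view}
\label{sec:view}

In this section we introduce a computable measure of accuracy, state what we need from a Newton step, and combine such a step with DAL. We make one further assumption.
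\begin{description}
\item[(A5)] The loss $f_\ell$ is twice differentiable and $\nabla^2f_\ell$ is Lipschitz continuous.
\end{description}

\subsection{Residual and condition number}

Let $\tau=\gamma/\|A\|^2$; any upper bound may be used in place of $\|A\|$ throughout. Define
\[
h(w)=\tau f_\ell(Aw),\qquad Q(w)=w-\nabla h(w),\qquad P=\prox_{\tau\phi_\lambda},\qquad S=P\circ Q .
\]
Then $0\preceq\nabla^2h\preceq I$, so $Q$, $P$ and $S$ are non-expansive. The map $S$ is one step of iterative shrinkage/thresholding, and its set of fixed points is $W^*$. We measure accuracy by the \emph{residual}
\[
\rho(w)=\|w-S(w)\|,\qquad \rho_0=\rho(w_0).
\]
Let $M\ge0$ be a Lipschitz constant of $\nabla^2h$. Our condition number is
\[
\kappa=4+\frac{2}{\sigma\tau}+M\rho_0 .
\]
For the squared loss we can take $M=0$. The following estimates are standard.

\begin{lemma}
\label{lem:res}
For every $w$,
\[
\rho(w)^2\le2\tau F(w),\qquad \tau F(S(w))\le\rho(w)d(w),\qquad \rho(w)\le2d(w).
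\]
If \textup{(A1)} holds and $f(w)\le f(w_0)$, then $d(w)\le\kappa\rho(w)$.
\end{lemma}

\begin{proof}
By \citet[Lemma 2.3]{BT09}, for all $u$,
\[
\tau\bigl(f(S(w))-f(u)\bigr)\le\ip{w-S(w)}{w-u}-\tfrac12\rho(w)^2 .
\]
Taking $u=w$ gives the first inequality and $f(S(w))\le f(w)$. Taking the minimizer nearest to $w$ gives the second and the third. Finally, (A1) applied at $S(w)$ yields
\[
d(w)^2\le2d(S(w))^2+2\rho(w)^2\le\Bigl(\frac{2}{\sigma\tau}+4\Bigr)\rho(w)d(w).\qedhere
\]
\end{proof}

\subsection{Newton steps and critical scales}

A \emph{Newton step} is a procedure $u=\mathcal N(w,r,\Lambda)$. Its inputs are a point $w$, a guess $r>0$ for the distance to a solution, and a number $\Lambda$ that specifies how much progress to attempt. The output may be undefined.

Small coefficients obstruct such a step. Let $P$ be the scalar soft-threshold at level $a$, and consider a solution coefficient $\mu\in(0,a)$, that is, the argument $q^*=a+\mu$. The linearization of $P$ at $q=a-\mu$ misses $P(q^*)$ by $|q-q^*|/2$, however small $\mu$ is. On the other hand, the linearization is exact when $|q-q^*|<\mu$, and its relative error is small when $\mu\ll|q-q^*|<a$. The obstruction is confined to distances comparable to $\mu$. This motivates the following definition.

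\begin{definition}
\label{def:regular}
Let $N\ge0$ and $K\ge1$. A Newton step is \emph{$(N,K)$-regular} if for each $w^*\in W^*$ there is a set $\Sigma$ of at most $N$ positive numbers, called \emph{critical scales}, with the following property. Whenever $\Lambda\ge256$ and
\begin{equation}
\label{eq:hyp}
\|w-w^*\|\le r,\qquad Mr\le\Lambda^{-K},\qquad \Sigma\cap[\Lambda^{-K}r,\Lambda^Kr]=\emptyset ,
\end{equation}
the point $u=\mathcal N(w,r,\Lambda)$ is defined and satisfies
\begin{equation}
\label{eq:concl}
\|u-w\|\le4r,\qquad 2\tau F(u)\le\Lambda^{-6}r^2 .
\end{equation}
\end{definition}

\subsection{Multi-scale DAL algorithm}

The algorithm raises $\Lambda$ after a success and lowers it after a failure. It calls DAL only when $\Lambda$ has dropped to a floor $b$.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are $w_0$, a tolerance $\epsilon$ and proximity parameters $\eta_0,\eta_1,\ldots$. Set $w=w_0$ and $\Lambda=b=256$. While $\rho(w)>\epsilon\rho_0$, perform the following \emph{round}.
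\begin{enumerate}
\item Set $r=\Lambda\rho(w)$ and compute $u=\mathcal N(w,r,\Lambda)$.
\item \emph{Accept.} If $u$ is defined and
\begin{equation}
\label{eq:test}
\|u-w\|\le4r,\qquad\rho(u)\le\rho(w)/\Lambda^2,\qquad f(u)\le f(w),
\end{equation}
set $w\leftarrow u$ and $\Lambda\leftarrow\Lambda^2$.
\item \emph{Retreat.} Otherwise, if $\Lambda>b$, set $\Lambda\leftarrow\sqrt\Lambda$.
\item \emph{Fall back.} Otherwise, run DAL from $w$ with rule (A4) until the residual is at most $\rho(w)/b$. Replace $w$ by the result, double $b$, and set $\Lambda\leftarrow b$.
\end{enumerate}

The index $t$ of $\eta_t$ counts DAL iterations over the whole run. At all times $\Lambda=b^{2^j}$ for an integer $j\ge0$. Hence $\Lambda\ge b\ge256$, and $\Lambda=b$ in every fallback round.

\section{Exemplary instances}
\label{sec:instances}

We give two regular Newton steps. The first solves one linear system and applies to the usual sparsity-inducing norms. The second solves $2n$ linear systems and applies to any semialgebraic regularizer.

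\subsection{$\ell_1$-regularization, group lasso and trace norm}
\label{sec:spectral}

View $w$ as a list of matrix blocks $w_{\mathfrak g}$, so that $\|w\|$ is the Frobenius norm, and let
\begin{equation}
\label{eq:spectral}
\phi_\lambda(w)=\lambda\sum_{\mathfrak g}\|w_{\mathfrak g}\|_{\rm tr},
\end{equation}
where $\|\cdot\|_{\rm tr}$ is the sum of the singular values. Scalar blocks give the $\ell_1$-norm, row vectors give the group lasso, and a single block gives the trace norm. The elastic net is also covered. Its quadratic term $\frac{\lambda_2}{2}\|w\|^2$ can be moved into the loss by appending the rows $\sqrt{\gamma\lambda_2}\,I$ to $A$, with loss $\|z\|^2/(2\gamma)$ on those rows.

Pool the singular value decompositions of the blocks and write $q=\sum_js_j(q)e_j$. Here $s_1(q)\ge s_2(q)\ge\cdots$, and the $e_j$ are orthonormal rank-one matrices, each lying in one block. With $a=\tau\lambda$, we have $P(q)=\sum_j(s_j(q)-a)_+e_j$. Given $r$, we discard the terms that are too small to be trusted at distance $r$:
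\[
T(q)=\sum_{j:\,s_j(q)>a+4r}(s_j(q)-a)\,e_j .
\]
The \emph{thresholded step} sets $\delta=\Lambda^{-7}$ and $J=DT(Q(w))$, solves
\begin{equation}
\label{eq:newton}
\Bigl(I-J\bigl((1-\delta)I-\nabla^2h(w)\bigr)\Bigr)\Delta=T(Q(w))-w,
\end{equation}
and returns $u=T(Q(w+\Delta))$. It is undefined if $Q(w)$ has a singular value equal to $a+4r$ or if the system is singular.

This step is closely related to DAL. The exact DAL update from $w$ with parameter $\eta=\tau/\delta$ is the solution $v$ of $v=P(Q(v)-\delta(v-w))$. System~\eqref{eq:newton} is one Newton step for this equation, with $T$ in place of $P$. For the $\ell_1$-norm, $J$ projects onto the retained coordinates. If $A_+$ denotes the corresponding columns of $A$ and $\nabla^2f_\ell$ is invertible, the matrix inversion lemma reduces \eqref{eq:newton} to a system with the $m\times m$ matrix $(\nabla^2f_\ell)^{-1}+\eta A_+A_+^\top$. This is the form of the Hessian in the inner minimization of DAL.

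\begin{lemma}
\label{lem:spectral}
Assume \textup{(A2)} and \textup{(A5)}, and let $\phi_\lambda$ be as in \eqref{eq:spectral}. If every minimizer has at most $k$ non-zero singular values, then the thresholded step is $(k,9)$-regular.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:spectral}.
\end{proof}

\subsection{Semialgebraic regularizers}
\label{sec:semialg}

Now let $\phi_1$ be semialgebraic, meaning that its epigraph is a finite union of sets defined by finitely many polynomial equations and inequalities. Examples are the fused lasso, the sparse group lasso, sorted $\ell_1$-norms, and the support function of any semialgebraic convex set. We assume that an element of the Clarke generalized Jacobian $\partial P(q)$ can be computed.

The next lemma shows that the behaviour of the scalar soft-threshold is general.

\begin{lemma}
\label{lem:scales}
There are $N$ and $K_0\ge1$, depending only on $\phi_1$, with the following property. For every value of $\tau\lambda$ and every $q^*\in\RR^n$, there is a set $\Sigma$ of at most $N$ positive numbers such that, if $0<\omega\le1/2$, $s>0$ and $\Sigma\cap[\omega^{K_0}s,\omega^{-K_0}s]=\emptyset$, then
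\[
\|P(q^*)-P(q)-J(q^*-q)\|\le2\omega s
\qquad\text{for all }\|q-q^*\|\le s,\ J\in\partial P(q).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:scales}.
\end{proof}

Away from the critical scales, each linearization thus gives linear equations that $w^*$ nearly satisfies. One linearization may be too degenerate to be useful, so we accumulate several. Let $R(v)=v-S(v)$ and $\delta=\Lambda^{-14}/n$. For $j=0,\ldots,2n-1$, the \emph{accumulated step} computes the minimizer $v_j$ of
\[
\Psi_j(v)=\delta^2\|v-w\|^2+\sum_{l<j}\|R(v_l)+V_l(v-v_l)\|^2,
\]
and sets $V_j=I-J_j(I-\nabla^2h(v_j))$ with any $J_j\in\partial P(Q(v_j))$. It returns $u=S(v_j)$ for an index $j$ that minimizes $\rho(v_j)$.

\begin{lemma}
\label{lem:bundle}
Assume \textup{(A2)} and \textup{(A5)}, and let $\phi_1$ be semialgebraic. The accumulated step is $(N,K)$-regular, where $N$ and $K$ depend only on the function $\phi_1$ on $\RR^n$, and not on $A$, $f_\ell$ or $\lambda$.
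\end{lemma}

\begin{proof}
See Appendix~\ref{app:bundle}.
\end{proof}

\section{Analysis}
\label{sec:analysis}

We first count the rounds and the DAL iterations of Algorithm~1. We then add the cost of the inner minimizations, and finally discuss the assumptions. All constants hidden by $O(\cdot)$ are absolute.

\subsection{Number of rounds and DAL iterations}

\begin{theorem}
\label{thm:main}
Assume \textup{(A1)--(A5)}, and run Algorithm~1 with an $(N,K)$-regular Newton step. Let $0<\epsilon<1$, and put
\[
\nu=K(N+1),\qquad\beta=\log\kappa+\min\bigl\{\nu,\sqrt{\log(1/\epsilon)}\bigr\}.
\]
The algorithm stops at a point $w$ with $d(w)\le\kappa\rho_0\epsilon$, and the following bounds hold.
\begin{enumerate}
\item[\textup{(a)}] If $\inf_t\eta_t>0$, the number of rounds is $O\bigl(\log^2\kappa+\nu\log\log(256/\epsilon)\bigr)$.
\item[\textup{(b)}] If $\eta_t=2^t\tau$, the number of DAL iterations is $O(\beta)$.
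\item[\textup{(c)}] If $\eta_t\ge\eta>0$ for all $t$, the number of DAL iterations is $O\bigl(\beta+\beta^2/\log(1+2\sigma\eta)\bigr)$.
\end{enumerate}
Here termination is asserted for all parameter sequences with $\inf_t\eta_t>0$.
\end{theorem}

\begin{proof}
Let $w_i,\Lambda_i,b_i$ be the values at the start of round $i=0,1,\ldots$. Write $\rho_i=\rho(w_i)$, $r_i=\Lambda_i\rho_i$ and $L_i=\log\Lambda_i$. By \eqref{eq:test} and Lemma~\ref{lem:dal}, $f$ never increases, so $d(w_i)\le\kappa\rho_i$. By Lemmas~\ref{lem:dal} and~\ref{lem:res}, a fallback in round $i$ has ended once the parameters used in it satisfy
\begin{equation}
\label{eq:end}
\prod_t(1+2\sigma\eta_t)\ge(2\kappa b_i)^2 .
\end{equation}
Hence every round is finite. For the analysis we continue the run past its stopping time, and end it only if the residual vanishes.

\emph{Step 1: the radii decrease.} An acceptance gives $r_{i+1}\le r_i/\Lambda_i$, a retreat gives $r_{i+1}=r_i/\sqrt{\Lambda_i}$, and a fallback gives $r_{i+1}\le2r_i/\Lambda_i$. In all cases,
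\begin{equation}
\label{eq:radii}
r_{i+1}\le r_i/\sqrt{\Lambda_i}\le r_i/16 .
\end{equation}
An acceptance moves the iterate by at most $4r_i$, and a retreat does not move it. A fallback does not increase the distance to the minimizer nearest to $w_i$, so it moves the iterate by at most $2d(w_i)\le2\kappa r_i/b_i$. Therefore $w_i$ converges to a point $w^*$, or reaches it. Since $\rho_i\le r_i$, we have $w^*\in W^*$. Let $\Sigma$ be the set of critical scales of this particular minimizer.

\emph{Step 2: almost every rejection is caused by a critical scale.} Call a round \emph{rejected} if it is a retreat or a fallback. Call a rejected round $i$ \emph{exceptional} if $Mr_i>1$ or $\|w_i-w^*\|>r_i$.

Since $Mr_i\le256\kappa\,16^{-i}$, the first alternative occurs $O(\log\kappa)$ times. For the second, let $i$ be rejected and let $j\ge i$ be the first fallback round from $i$ onward. Summing the later moves with \eqref{eq:radii}, and using that $b$ never decreases, we obtain
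\[
\|w_i-w^*\|\le\frac4{15}r_i+\frac{32\kappa}{15}\,\frac{r_j}{b_j}.
\]
The last term is absent if there is no such $j$. Thus $\|w_i-w^*\|>r_i$ implies that $j$ exists and
\[
16^{\,j-i}\,b_j\le b_jr_i/r_j<3\kappa .
\]
The floor starts at $256$ and doubles at each fallback. This leaves at most $\log\kappa$ choices of $j$, and at most $\log\kappa$ choices of $i$ for each $j$. So there are $O(\log^2\kappa)$ exceptional rounds, and $O(\log\kappa)$ of them are fallbacks.

If \eqref{eq:hyp} holds in round $i$, then \eqref{eq:concl} and Lemma~\ref{lem:res} give
\[
\rho(u)^2\le2\tau F(u)\le\Lambda_i^{-4}\rho_i^2\le2\tau F(w_i),
\]
so the test \eqref{eq:test} is passed. A rejected round that is not exceptional must therefore violate the second or the third condition in \eqref{eq:hyp}. Let $\Sigma'$ be $\Sigma$ together with $1/M$ if $M>0$. In either case there is $\mu\in\Sigma'$ with
\begin{equation}
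\label{eq:charge}
|\log(r_i/\mu)|\le KL_i .
\end{equation}
We \emph{charge} round $i$ to such a $\mu$. Note that $|\Sigma'|\le N+1$.

\emph{Step 3: counting rounds.} Put $Y=\log\log(256/\epsilon)$. Before the stopping time we have $\rho_i>\epsilon\rho_0$ and $\Lambda_i\rho_i\le r_0=256\rho_0$. Hence $3\le\log L_i<Y$, and $L_i$ lies in one of at most $Y$ intervals $[2^p,2^{p+1})$ with integer $p$.

Fix $p$ and $\mu$, and consider the rounds charged to $\mu$ with $L_i$ in this interval. By \eqref{eq:charge}, their values $\log r_i$ lie in an interval of length $4K2^p$. By \eqref{eq:radii}, these values are at least $2^{p-1}$ apart. There are thus at most $8K+1$ such rounds. Summing over $p$ and $\mu$, and adding the exceptional rounds, we find $O(\log^2\kappa+\nu Y)$ rejected rounds before the stopping time.

The quantity $\log L_i$ rises by one at an acceptance, falls by one at a retreat, and does not fall at a fallback. It starts at $3$ and is at most $Y+1$ up to and including the stopping time. So the acceptances exceed the retreats by at most $Y$. This proves termination and (a).

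\emph{Step 4: counting fallbacks.} Number the fallbacks $l=0,1,\ldots$. Fallback $l$ has $L=8+l$. If fallbacks $l<l'$ are charged to the same $\mu$, then \eqref{eq:radii} and \eqref{eq:charge} give
\[
\frac{(l'-l)(15+l+l')}{4}=\frac12\sum_{x=l}^{l'-1}(8+x)\le K(16+l+l').
\]
Hence $l'-l\le5K$. The entire run therefore contains $O(\nu+\log\kappa)$ fallbacks.

Moreover, $\rho_i$ is non-increasing, and the first $l$ fallbacks divide it by at least $2^{l^2/2}$. So at most $1+\sqrt{2\log(1/\epsilon)}$ fallbacks precede the stopping time. Together, these bounds show that there are $O(\beta)$ fallbacks before the stopping time, and that $\log(2\kappa b_i)=O(\beta)$ in each of them.

Part (c) now follows from \eqref{eq:end}. For (b), note that $2\sigma\eta_t\ge2^t/\kappa$. From some index $t=O(\beta)$ onward, a single DAL iteration satisfies \eqref{eq:end}, and so completes its fallback. The total is $O(\beta)$.
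\end{proof}

Inverting (a) gives a rate. For an absolute constant $C$ and every $i\ge0$,
\[
d(w_i)\le256\,\kappa\rho_0\cdot2^{-2^{x_i}},\qquad x_i=\frac{i-C\log^2\kappa}{C\nu}.
\]
The convergence is therefore doubly exponential in a global and non-asymptotic sense, even if $\eta_t$ is constant. By (b), the number of DAL iterations is never of larger order than the bound $O(\log\kappa+\sqrt{\log(1/\epsilon)})$ given by Lemma~\ref{lem:dal}, and it remains bounded as $\epsilon\to0$.

\subsection{Total work}

An \emph{evaluation} consists of one gradient of $h$ and one proximity operation. The next lemma applies two classical methods to the inner problem.

\begin{lemma}
\label{lem:inner}
Let $c=\eta_t/\tau\ge1$. A vector $\alpha^t$ satisfying \textup{(A4)} can be found with $O(\sqrt c\,\log(2c))$ evaluations. It can also be found with $O(n^2\log(2c))$ evaluations, each accompanied by $O(n^2)$ arithmetic operations.
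\end{lemma}

\begin{proof}
See Appendix~\ref{app:inner}.
\end{proof}

\begin{corollary}
\label{cor:total}
Assume \textup{(A1)--(A5)}. Let the regularizer be as in Section~\ref{sec:spectral}, with $k$ as in Lemma~\ref{lem:spectral}. Then Algorithm~1 stops after
\[
O\bigl(\log^2\kappa+(k+1)\log\log(256/\epsilon)\bigr)
\]
rounds. Outside the fallbacks, a round uses one Hessian, one linear system, and $O(1)$ evaluations, function values and singular value decompositions. All the fallbacks together can be carried out with
\[
O\bigl(n^2(k+\log\kappa)^2\bigr)\ \text{ evaluations if }\eta_t=2^t\tau,
\]
or with $O\bigl(\sqrt\kappa\,\log\kappa\,(k+\log\kappa)^2\bigr)$ evaluations if $\eta_t=\kappa\tau$.

For any semialgebraic regularizer, the same bounds hold with $k$ replaced by a constant that depends only on $\phi_1$. A round then uses $O(n)$ Hessians, Jacobians, linear systems and evaluations.
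\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with Lemma~\ref{lem:spectral} or Lemma~\ref{lem:bundle}. If $\eta_t=2^t\tau$, sum the second bound of Lemma~\ref{lem:inner} over $O(\beta)$ iterations. If $\eta_t=\kappa\tau$, then $2\sigma\eta_t\ge4$. There are then $O(\beta^2)$ iterations, and we use the first bound of Lemma~\ref{lem:inner}.
\end{proof}

The doubling schedule requires no knowledge of $\kappa$. The dependence on $\epsilon$ cannot be improved by a deterministic method that sees the loss only through values, gradients and Hessians. Order $\log\log(1/\epsilon)$ queries are already necessary for smooth strongly convex problems without a regularizer \citep{ASS19}.

\subsection{Validity of the assumptions}

\citet{TSS11} impose (A1) only at the iterates, and justify it by growth on the initial level set. We use the level-set form directly. They also allow a growth exponent in $[1,2)$. On a level set this implies (A1), because $d$ is then bounded there. For standard losses, (A1) is known to hold with the $\ell_1$ and group lasso regularizers, and with the trace norm under strict complementarity \citep{ZS17,DL18}. It also holds for every regularizer when $f$ is strongly convex.

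We do not claim that $\sigma$ is always unaffected by the margins. The bounds depend on the margins only through $\kappa$, and with the doubling schedule only through $\log\kappa$. For strongly convex problems such as the elastic net, $\sigma$ is bounded below regardless of the margins.

Assumption (A5) holds for the squared, logistic, hyperbolic secant and multi-class logit losses, whose third derivatives are bounded.

\section{Previous studies}
\label{sec:previous}

We divide earlier results into those that count outer iterations and those that count individual Newton steps. Table~\ref{tab:comparison} summarizes them.

\begin{table}[tb]
\centering
\caption{Dependence on the accuracy under quadratic growth or stronger assumptions. The last column indicates whether the bound is free of separate margin terms.}
\label{tab:comparison}
\medskip
\begin{tabular}{l|c|c|c}
Method & Work counted & Order in $\epsilon$ & Margin-free\\\hline
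Accelerated gradient, ellipsoid & all & $\log(1/\epsilon)$ & yes\\
DAL with doubling $\eta_t$ & outer iterations & $\sqrt{\log(1/\epsilon)}$ & yes\\
Proximal Newton & outer iterations & $\log\log(1/\epsilon)$ & yes\\
Semismooth Newton, SuperPolyak & all & $\log\log(1/\epsilon)$ & no\\
Algorithm 1 & all & $\log\log(1/\epsilon)$ & yes
\end{tabular}
\end{table}

\subsection{Augmented Lagrangian and proximal Newton methods}

Asymptotic super-linear convergence of the proximal point method goes back to \citet{Roc76} and \citet{Luq84}. \citet{LST18} and \citet{CST19} developed this theory for augmented Lagrangian methods with a semismooth Newton inner solver. \citet{Lau26} bounds the inner Newton steps of a Bregman variant by restricting the step size; super-linear convergence of the outer loop is again an eventual property. \citet{Den26} applies Newton's method to the proximal point equation itself, and obtains a global linear rate and, under a rank condition, local quadratic convergence. Proximal Newton methods converge super-linearly under error bounds \citep{YZS19,LW26}, but each of their iterations solves another regularized problem.

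\subsection{Non-smooth Newton methods}

The local theory of \citet{QS93} has been extended to degenerate composite problems \citep{HTPW22,NVV26} and combined with global sub-linear and linear rates \citep{ADPS25}. The super-linear statements in these works are local.

The closest result to ours is that of \citet{CD22}. Their SuperPolyak method accumulates linearizations and falls back on a linearly convergent algorithm, and we have taken both ideas from them. Their Theorem~2.4 has a $\log\log(1/\epsilon)$ term. It also contains the logarithm of a semismoothness constant, and it requires a starting point in the region where this constant is valid. By the example in Section~\ref{sec:view}, the constant or the region degenerates as a coefficient tends to zero. Theorem~\ref{thm:main} removes this dependence. It also needs no uniform regularity along a non-isolated solution set, because the proof refers only to the limit of the iterates.

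Several other ingredients have precedents. Identifying an active set from a residual is due to \citet{FFK98}, and \citet{FDL24} threshold eigenvalues before a Newton step. Vanishing regularization of singular Newton systems follows \citet{YF01}. The determinant argument in Appendix~\ref{app:bundle} is standard in online regression \citep{AW01}. Lemma~\ref{lem:scales} is a uniform version of the pointwise semismoothness of semialgebraic maps proved by \citet{BDL09}.

Squaring a parameter after a success and taking its square root after a failure is a device from univariate root finding \citep{Abb14,Sag12}. Counting a bounded number of difficult scales is in the spirit of the linear programming algorithm of \citet{VY96}. Finally, \citet{Ren92} obtains doubly logarithmic dependence on the accuracy for general real algebraic problems, at a cost exponential in the number of variables.

\section{Conclusion}
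\label{sec:conclusion}

We have strengthened the global, non-asymptotic analysis of DAL in two ways. The dependence on the accuracy falls from $\sqrt{\log(1/\epsilon)}$ to $\log\log(1/\epsilon)$, and the bound includes the inner minimizations. The reason is that small coefficients obstruct a Newton step at only a few scales. For the common regularizers, the number of these scales is the sparsity or rank of the solution.

Our bounds assume exact real arithmetic. The constants in Algorithm~1 were chosen to keep the proofs short, and we have not tested the method numerically. For general semialgebraic regularizers, the constants $N$ and $K$ are not explicit. It remains open whether the product $k\log\log(1/\epsilon)$ can be replaced by a sum.

\appendix
\numberwithin{equation}{section}

\section{Preliminaries on semialgebraic functions}
\label{app:prelim}

We use the following facts. For (S1)--(S3), see \citet{vdD98}.
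\begin{description}
\item[(S1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set-valued map with non-empty values has a semialgebraic selection.
\item[(S2)] For a semialgebraic family of functions $(0,\infty)\to\RR$, there is an integer $N$ such that each member, after at most $N$ points are removed, is $C^1$ and monotone on each remaining interval.
\item[(S3)] A semialgebraic function $\Theta:(0,1/2]\to\RR$ is bounded by a power of $1/\omega$ as $\omega\to0$.
\item[(S4)] Let $P:\RR^n\to\RR^n$ be Lipschitz and semialgebraic, and let $q(t)$ be a $C^1$ curve. For almost every $t$, we have $\frac{d}{dt}P(q(t))=Jq'(t)$ for all $J\in\partial P(q(t))$.
\end{description}
For real-valued functions, (S4) is the chain rule of \citet[Theorem 5.8]{DDKL20}. The vector case follows because each row of $J$ is a Clarke subgradient of the corresponding component of $P$ \citep[Proposition 2.6.2]{Cla83}.

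\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:spectral}}
\label{app:spectral}

Fix $w^*\in W^*$ and let $q^*=Q(w^*)$. Since $w^*=P(q^*)$, the singular values of $w^*$ are $s_j^*=(s_j(q^*)-a)_+$. Define the tails
\[
\mu_j=\Bigl(\sum_{l\ge j}(s_l^*)^2\Bigr)^{1/2},
\]
where an empty sum is zero. Let $\Sigma$ consist of the non-zero $\mu_j$. Then $|\Sigma|\le k$.

Assume \eqref{eq:hyp} with $K=9$, and put $\omega=\Lambda^{-9}$ and $\Gamma=r/\omega$. Note that $\omega\le2^{-16}\delta$ and $M\le\omega/r$. Let $p$ be the number of indices with $\mu_j>\Gamma$. By \eqref{eq:hyp},
\[
\mu_{p+1}<\omega r,\qquad\text{and}\qquad s_p^*\ge\mu_p-\mu_{p+1}>\Gamma-\omega r\quad\text{if }p\ge1 .
\]
Let $\mathcal B$ be the closed ball of radius $3r$ about $q^*$. Singular values are $1$-Lipschitz, so every $q\in\mathcal B$ satisfies
\begin{equation}
\label{eq:gap}
s_j(q)>a+\Gamma-4r\quad(j\le p),\qquad s_j(q)<a+4r\quad(j>p).
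\end{equation}

\emph{Step 1: $T$ is smooth on $\mathcal B$.} We claim that $DT(q)$ is symmetric and that, for $q,q'\in\mathcal B$,
\begin{equation}
\label{eq:smooth}
\|DT(q)-DT(q')\|\le\frac{16\omega}{r}\|q-q'\|,\qquad\|DT(q)\|\le1+64\omega .
\end{equation}
For the symmetry and the first bound, it suffices to treat one block. Write
\[
\hat q=\begin{pmatrix}0&q\\q^\top&0\end{pmatrix},\qquad Z=(zI-\hat q)^{-1},\qquad z_0=a+\Gamma/2 .
\]
The eigenvalues of $\hat q$ are the numbers $\pm s_j(q)$ and possibly zero. By \eqref{eq:gap}, they are at distance at least $\Gamma/4$ from $z_0$. The matrix $T(q)$ is twice the upper right block of
\[
\frac1{2\pi\mathrm i}\oint(z-a)Z\,dz,
\]
where the contour bounds a large half-disc centred at $z_0$ in the half-plane $\operatorname{Re}z\ge z_0$. So $T$ is smooth near $\mathcal B$, and
\[
\ip{DT(q)E}{E'}=\frac1{2\pi\mathrm i}\oint(z-a)\operatorname{tr}(Z\hat EZ\hat E')\,dz
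\]
is symmetric in $E$ and $E'$. Likewise, $D^2T(q)[E,E']$ is twice the upper right block of the real symmetric matrix
\[
X=\frac1{2\pi\mathrm i}\oint(z-a)\,Z(\hat EZ\hat E'+\hat E'Z\hat E)Z\,dz .
\]
This integrand is $O(|z|^{-2})$, so we may replace the contour by the line $z=z_0+\mathrm iy$. On this line,
\[
\|Z\|\le(\Gamma^2/16+y^2)^{-1/2},\qquad|z-a|\le2(\Gamma^2/16+y^2)^{1/2}.
\]
The Frobenius norm of $\hat EZ\hat E'$ is at most $\sqrt2\,\|Z\|\|E\|\|E'\|$. Hence
\[
\|X\|_{\rm F}\le\frac{4\sqrt2}{2\pi}\|E\|\|E'\|\int_{-\infty}^\infty\frac{dy}{\Gamma^2/16+y^2}=\frac{8\sqrt2}{\Gamma}\|E\|\|E'\| .
\]
The upper right block of $X$ has Frobenius norm at most $\|X\|_{\rm F}/\sqrt2$. So $\|D^2T(q)\|\le16/\Gamma$, which is the first bound in \eqref{eq:smooth}.

For the second bound, recall that $\mu_{p+1}<r$. By lowering the singular values of $q^*$ with index $j>p$, we can find $q^\circ$ with $\|q^\circ-q^*\|\le r$ and $s_j(q^\circ)<a$ for all $j>p$. Near $q^\circ$ we have $T=P$, so $\|DT(q^\circ)\|\le1$. Every point of $\mathcal B$ is within $4r$ of $q^\circ$, and \eqref{eq:smooth} follows.

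\emph{Step 2: the Newton system.} Let $G(v)=v-T(Q(v))$. The map $Q$ sends the ball $\|v-w^*\|\le3r$ into $\mathcal B$. On that ball, $DG(v)=I-DT(Q(v))(I-\nabla^2h(v))$ has Lipschitz constant at most
\[
16\omega/r+(1+64\omega)M\le18\omega/r .
\]
Also $\|G(w^*)\|=\|P(q^*)-T(q^*)\|=\mu_{p+1}\le\omega r$. With $V=DG(w)$, Taylor's formula gives
\[
\|G(w)+V(w^*-w)\|\le10\omega r .
\]
System~\eqref{eq:newton} reads $B\Delta=-G(w)$ with $B=V+\delta J$. Since $0\preceq\nabla^2h\preceq I$,
\[
\|I-B\|\le(1+64\omega)(1-\delta)\le1-\tfrac23\delta .
\]
So $B$ is invertible and $\|B^{-1}\|\le3/(2\delta)$. For $v=w+\Delta$ we have
\[
B(v-w^*)=-\bigl(G(w)+V(w^*-w)\bigr)-\delta J(w^*-w),
\]
and the right side has norm at most $\frac43\delta r$. Therefore $\|v-w^*\|\le2r$ and $\|\Delta\|\le3r$. Using $G(w)+V\Delta=-\delta J\Delta$ and Taylor's formula again,
\[
\|v-u\|=\|G(v)\|\le3(1+64\omega)\delta r+81\omega r\le4\delta r .
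\]
In particular, $\|u-w^*\|\le3r$ and $\|u-w\|\le4r$.

\emph{Step 3: the function value.} Let $q=Q(v)$, so that $u=T(q)$ and $\|q-q^*\|\le2r$. Let $E=P(q)-T(q)$ be the discarded part. Then $\|E\|\le\|P(q)-w^*\|+\|w^*-u\|\le5r$.

The vector $g=q-P(q)=\sum_j\min(s_j(q),a)e_j$ has all its singular values at most $a$, and $\ip gu=\tau\phi_\lambda(u)$. Hence $g\in\tau\partial\phi_\lambda(u)$, and
\[
\nabla h(u)+g=Q(v)-Q(u)-E
\]
is a subgradient of $\tau f$ at $u$. By convexity,
\begin{equation}
\label{eq:value}
\tau F(u)\le\ip{Q(v)-Q(u)-E}{u-w^*}\le12\delta r^2+\ip E{w^*-u}.
\end{equation}
We have $T(q-tE)=T(q)$ for $0\le t\le1$, so $DT(q)E=0$. Since $DT(q)$ is symmetric, $E$ is orthogonal to its range. On the other hand, by \eqref{eq:smooth},
\[
w^*-u=G(w^*)+T(q^*)-T(q)=DT(q)(q^*-q)+\xi,\qquad\|\xi\|\le\omega r+32\omega r .
\]
Thus $\ip E{w^*-u}\le165\omega r^2\le\delta r^2$. Now \eqref{eq:value} gives $2\tau F(u)\le26\Lambda^{-7}r^2\le\Lambda^{-6}r^2$. \qed

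\subsection{Proof of Lemma~\ref{lem:scales}}
\label{app:scales}

We treat $(\tau\lambda,q^*)$ as a parameter. By (S1), the graphs of $P$ and $\partial P$ form semialgebraic families. For $t>0$, define
\[
\theta(t)=\max\Bigl\{\tfrac1t\|P(q)-P(q^*)-J(q-q^*)\|:\ \|q-q^*\|=t,\ J\in\partial P(q)\Bigr\}.
\]
The maximum is attained because $\partial P$ is bounded and has a closed graph. We have $\theta\le2$ because $P$ is non-expansive. By (S1), there are maximizers $q(t)$ and $J(t)$ that are semialgebraic jointly in $t$ and the parameter.

\emph{Step 1: an integral bound.} The curves
\[
x(t)=\frac{q(t)-q^*}{t},\qquad y(t)=\frac{P(q(t))-P(q^*)}{t}
\]
lie in the closed unit ball. By (S2), each of their coordinates is $C^1$ and monotone on each of a bounded number of intervals. Hence $\int_0^\infty(\|x'\|+\|y'\|)\,dt\le C$, with $C$ independent of the parameter. By (S4), for almost every $t$ we have $tx'=q'-x$ and $ty'=Jq'-y$. Therefore
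\[
\theta(t)=\|y-Jx\|=t\,\|Jx'-y'\|\le t(\|x'\|+\|y'\|),
\]
and so
\begin{equation}
\label{eq:dini}
\int_0^\infty\theta(t)\,\frac{dt}t\le C .
\end{equation}

\emph{Step 2: a polynomial bound.} For $0<\omega\le1/2$, let $\Theta(\omega)$ be the supremum of $t_2/t_1$ over all parameters and all $0<t_1\le t_2$ such that $\theta\ge\omega$ on $(t_1,t_2)$. By \eqref{eq:dini}, $\Theta(\omega)\le e^{C/\omega}$. Thus $\Theta$ is finite, non-increasing and semialgebraic. By (S3) and monotonicity, there is $K_1\ge0$ such that $\Theta(\omega)\le\omega^{-K_1}$ on all of $(0,1/2]$.

\emph{Step 3: the scales.} Apply (S2) to $\theta$, and let $\Sigma$ be the set of at most $N$ removed points. We claim that
\begin{equation}
\label{eq:near}
\theta(t)\ge\omega\quad\Longrightarrow\quad\Sigma\cap[\omega^{K_1}t,\omega^{-K_1}t]\ne\emptyset .
\end{equation}
This is clear if $t\in\Sigma$. Otherwise $\theta$ is monotone on the component of $(0,\infty)\setminus\Sigma$ that contains $t$. So $\theta\ge\omega$ between $t$ and one endpoint of that component. By Step~2, this endpoint is neither $0$ nor $\infty$, and it is within a factor $\omega^{-K_1}$ of $t$. This proves \eqref{eq:near}.

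Let $K_0=K_1+1$, and let $\omega$, $s$, $q$ and $J$ be as in the lemma. Put $t=\|q-q^*\|$. If $\omega s\le t\le s$, then \eqref{eq:near} gives $\theta(t)<\omega$, and the linearization error is at most $\omega s$. If $t<\omega s$, the error is at most $2t\le2\omega s$. \qed

\subsection{Proof of Lemma~\ref{lem:bundle}}
\label{app:bundle}

Fix $w^*\in W^*$. Take $N$, $K_0$ and $\Sigma$ from Lemma~\ref{lem:scales} with $q^*=Q(w^*)$. Put
\[
\omega=\frac{\delta}{9\sqrt n},\qquad K=K_0(15+\log n)+1 .
\]
Since $\omega\ge\Lambda^{-15-\log n}$, condition \eqref{eq:hyp} implies $Mr\le\omega$ and allows us to apply Lemma~\ref{lem:scales} with $s=2r$.

Let $q_j=Q(v_j)$ and $\xi_j=R(v_j)+V_j(w^*-v_j)$. Using $w^*=P(q^*)$, we can write
\[
\xi_j=\bigl[P(q^*)-P(q_j)-J_j(q^*-q_j)\bigr]+J_j\bigl[q^*-q_j-DQ(v_j)(w^*-v_j)\bigr].
\]
Hence
\begin{equation}
\label{eq:xi}
\|v_j-w^*\|\le2r\quad\Longrightarrow\quad\|\xi_j\|\le4\omega r+2Mr^2\le6\omega r .
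\end{equation}

Let $C_j=\delta^2I+\sum_{l<j}V_l^\top V_l$. We show by induction that $\|v_j-w^*\|\le2r$ for $j<2n$. Suppose this holds for all $l<j$. Since $v_j$ minimizes the non-negative quadratic $\Psi_j$, \eqref{eq:xi} gives
\begin{equation}
\label{eq:ellipse}
\|C_j^{1/2}(v_j-w^*)\|^2=\Psi_j(w^*)-\Psi_j(v_j)\le\delta^2r^2+72n\omega^2r^2\le2\delta^2r^2 .
\end{equation}
As $C_j\succeq\delta^2I$, the induction continues.

Since $\|V_l\|\le2$, we have $\det C_{2n}/\det C_0\le(9n/\delta^2)^n$. So some $j<2n$ satisfies
\[
\|V_jC_j^{-1/2}\|^2\le\det\bigl(I+C_j^{-1/2}V_j^\top V_jC_j^{-1/2}\bigr)=\frac{\det C_{j+1}}{\det C_j}\le\frac{3\sqrt n}{\delta}.
\]
For this $j$, \eqref{eq:xi} and \eqref{eq:ellipse} give
\[
\rho(v_j)\le\|\xi_j\|+\|V_j(v_j-w^*)\|\le6\omega r+(6\sqrt n\,\delta)^{1/2}r\le3\Lambda^{-7}r .
\]
The point $v$ selected by the step therefore has $\rho(v)\le3\Lambda^{-7}r$ and $\|v-w^*\|\le2r$. For $u=S(v)$, non-expansiveness gives $\|u-w\|\le3r$. Lemma~\ref{lem:res} gives $2\tau F(u)\le12\Lambda^{-7}r^2\le\Lambda^{-6}r^2$. \qed

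\subsection{Proof of Lemma~\ref{lem:inner}}
\label{app:inner}

Write $w=w^t$. Let $\hat x$ minimize $\tau f+\frac1{2c}\|\cdot-w\|^2$, and let $\zeta=\|w-\hat x\|$. For $v\in\RR^n$, take $\alpha=-\nabla f_\ell(Av)$. The corresponding DAL update is
\[
x(v)=\prox_{\eta_t\phi_\lambda}(w-c\nabla h(v)),
\]
and $\nabla\varphi_t(\alpha)=A(x(v)-v)$. Since $\sqrt{\gamma/\eta_t}=\|A\|/\sqrt c$, rule (A4) holds whenever
\begin{equation}
\label{eq:check}
\|x(v)-v\|\le\|x(v)-w\|/\sqrt c .
\end{equation}
This can be checked with one evaluation. The map $x(\cdot)$ is $c$-Lipschitz and fixes $\hat x$. If $\zeta=0$, then $v=w$ satisfies \eqref{eq:check}. In general, if
\begin{equation}
\label{eq:target}
\|v-\hat x\|\le\zeta/(4c^{3/2}),
\end{equation}
then $\|x(v)-v\|\le\zeta/(2\sqrt c)$ and $\|x(v)-w\|\ge3\zeta/4$, so \eqref{eq:check} holds. It remains to reach \eqref{eq:target}.

The function defining $\hat x$ is $(1/c)$-strongly convex, and its smooth part has a $2$-Lipschitz gradient. Started at $v$, the accelerated method of \citet[Theorem 4.4]{BT09} has objective gap at most $4\|v-\hat x\|^2/(j+1)^2$ after $j$ steps. It therefore halves the distance to $\hat x$ in $O(\sqrt c)$ steps. Starting at $w$ and restarting $O(\log(2c))$ times proves the first bound.

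For the second bound we use the ellipsoid method for fixed points \citep{STW93}. Define
\[
U(v)=v-\prox_{\frac{c\tau}{c+1}\phi_\lambda}\Bigl(\frac{cQ(v)+w}{c+1}\Bigr).
\]
The map $I-U$ is a contraction with factor $c/(c+1)$ and fixed point $\hat x$. Hence
\[
\ip{U(v)}{v-\hat x}\ge\frac{\|v-\hat x\|^2}{2c},\qquad\|U(v)\|\le2\|v-\hat x\| .
\]
It follows that the half-space $\{y:\ip{U(v)}{y-v}\le0\}$ contains the ball of radius $\|v-\hat x\|/(4c)$ about $\hat x$.

Run the ellipsoid method with these cuts, starting from the ball about $w$ of radius $4c\|U(w)\|$. This radius lies in $[2\zeta,8c\zeta]$. As long as no centre satisfies \eqref{eq:target}, every ellipsoid contains the ball of radius $\zeta/(16c^{5/2})$ about $\hat x$. Each step costs $O(n^2)$ operations and multiplies the volume by at most $e^{-1/(2n+2)}$. So some centre satisfies \eqref{eq:target} within $O(n^2\log(2c))$ steps. \qed

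\end{document}
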